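# Efficiency Regret in Distributionally Robust Multi-Objective Bayesian Optimization: A Dimension Threshold Set by the Conjugate of the Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive systems are often tuned for several objectives that share one uncertain context. A recent method seeks *robust efficient* solutions over a $\varphi$-divergence ball and has regret $\tilde{\mathcal O}(\sqrt T)$. We ask when this rate can be improved if each query is charged the amount by which it is dominated. We consider $K\ge2$ objectives with independent RBF Gaussian process priors on a $d$-dimensional cube, finitely many contexts, and the TV, CVaR, Cressie–Read and KL balls. If the conjugate $\varphi^*$ is piecewise polynomial of degree $q$ and $d\ge\binom{K+q}{q}-1$, every algorithm has regret $\Omega(\sqrt T)$ with constant probability. In the remaining cases, provided every distribution in the ball is supported on enough contexts, an algorithm on a sufficiently fine grid has *bounded* regret with high probability. For two objectives, $\sqrt T$ becomes unavoidable at $d=2$ for TV and CVaR and at $d=5$ for $\chi^2$. For KL and for non-integer Cressie–Read conjugate exponents, bounded regret is possible in every dimension, given enough contexts. The constants are not explicit.

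## 1 Introduction

Bayesian Optimization (BO) searches for good designs using few noisy evaluations of a black-box function (Srinivas et al., 2010). For one objective with an RBF prior, the optimal cumulative regret is $\sqrt T$ up to logarithms (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026).

Many applications have several objectives, all affected by a context whose distribution may shift. The paper *Distributionally Robust Bayesian Optimization: From Single to Multiple Objectives*, cited below as DRMOBO, models this by Distributionally Robust Optimization (DRO) over a $\varphi$-divergence ball of constant radius. Its goal is to find robust efficient solutions in the sense of Ehrgott et al. (2014). It draws a random weight vector in each round and bounds the resulting scalarized regret by $\tilde{\mathcal O}(\sqrt T)$. The divergence affects only a constant in that bound.

However, the weights are only a device for reaching the efficient set. We therefore study the *efficiency regret*, which adds up the amounts by which the queries are dominated. It is at most the scalarized regret, and its optimal order turns out to depend on the algebraic form of $\varphi^*$. Let $d^\star=\binom{K+q}{q}-1$ if $\varphi^*$ is piecewise polynomial of degree $q$, and $d^\star=\infty$ otherwise. For RBF priors on a cube and the four families of balls in DRMOBO, our contributions are the following.

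- For $d\ge d^\star$, every algorithm has efficiency regret $\Omega(\sqrt T)$ with constant probability. In this range the dependence on $T$ in the DRMOBO bound is optimal up to logarithms, for both notions of regret.

- For $d<d^\star$, and with enough contexts, averaging the acquisition function over small cells of weights gives bounded efficiency regret with probability $1-\delta$. From some round on, every query is exactly robust efficient and is within any prescribed tolerance of optimal for the drawn weight. Hence the threshold is sharp.

- The gain comes from the shared context. If each objective has its own worst case and $d\ge K$, then with positive probability no query of any given algorithm is ever efficient.

### 1.1 Related Work

Single-objective distributionally robust BO is studied by Kirschner et al. (2020) and Husain et al. (2023). Inatsu et al. (2024) treat several objectives with a separate worst case for each, and DRMOBO combines a shared context with the random scalarizations of Paria et al. (2020). These works prove upper bounds. Duchi & Namkoong (2021) prove minimax lower bounds for Cressie–Read DRO, with exponents that vary continuously with the order of the divergence. Our threshold depends instead on whether the conjugate exponent is an integer. Even integers play a similar exceptional role in the theory of $L^p$ isometries (Rudin, 1976).

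Efficiency regret is the set-valued form of the Pareto regret of Drugan & Nowé (2013). Describing a set order by infinitely many scalar criteria is known as vectorization (Jahn, 2015), and Bokrantz & Fredriksson (2017) characterize robust efficiency through scalarizing functions. The expectation that $m$ smooth criteria have an $(m-1)$-dimensional Pareto set goes back to Smale (1973). We count how many independent criteria a divergence ball supplies and derive regret bounds from that count.

The closest lower bounds are those of Scarlett (2018) and Zheng (2026), which test between two translates of one objective. Here the learner may sample along a whole efficient hypersurface at no cost, so we use an alternative that nearly agrees with the sample path on that hypersurface. Table 1 compares the results.

| Work | Setting | Regret | Order |
|---|---|---|---|
| Scarlett (2018), Zheng (2026) | one objective, no context | cumulative | $\tilde\Theta(\sqrt T)$ |
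| DRMOBO | shared context | scalarized, hence efficiency | $\tilde{\mathcal O}(\sqrt T)$ |
| **Theorem 1** | shared context, $d<d^\star$, enough contexts | efficiency | $\mathcal O(1)$ |
| **Theorem 2** | shared context, $d\ge d^\star$ | efficiency, hence scalarized | $\Omega(\sqrt T)$ |

Table 1: Dependence on $T$ under RBF priors.

## 2 Preliminaries

### 2.1 Gaussian Process

Let $\mathcal X=[-1,1]^d$ and $\mathcal C=\{1,\dots,n\}$. The known reference distribution $P=(p_c)$ has $p_c>0$ for all $c$. We collect the $K\ge2$ objectives in the *table* $F(x)=(f_i(x,c))_{i,c}\in\mathbb R^{K\times n}$. In round $t$ the learner picks $x_t$, a context $c_t\sim P$ is drawn, and the learner sees $c_t$ and each $f_i(x_t,c_t)$ with independent $\mathcal N(0,\sigma_f^2)$ noise, $\sigma_f>0$. The posterior mean and standard deviation are $\mu_t^i$ and $\sigma_t^i$.

**Assumption 1.** *The $f_i$ are independent centered Gaussian processes with kernel $e^{-|x-x'|^2/2l^2}\,\Gamma_{cc'}$, where $\Gamma$ is positive definite with unit diagonal.*

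This includes the RBF kernel on $\mathcal X\times\mathcal C$. We use three standard facts.

- **(G1)** $F=\sum_{\gamma\in\mathbb N^d}\Xi_\gamma e_\gamma$, where $e_\gamma(x)=e^{-|x|^2/2l^2}x^\gamma/(l^{|\gamma|}\sqrt{\gamma!})$ and the $\Xi_\gamma$ are i.i.d. nondegenerate centered Gaussian tables.
- **(G2)** For each $x$, the tables $F(x),\partial_1F(x),\dots,\partial_dF(x)$ are independent nondegenerate Gaussians whose laws do not depend on $x$.
- **(G3)** Every ball of $C^2(\mathcal X;\mathbb R^{K\times n})$ has positive prior probability, since the span of the $e_\gamma$ is dense in $C^2(\mathcal X)$.

### 2.2 Distributionally Robust Optimization

Let $\mathcal U=\{Q:D_\varphi(Q,P)\le\varepsilon\}$ with $\varepsilon>0$, and let $\Lambda$ be the closed simplex of weights in $\mathbb R^K$. Put

$$\rho(v)=\min_{Q\in\mathcal U}Q^\top v,\qquad V(x,s)=\rho(F(x)^\top s),\qquad \boldsymbol f_{\mathcal U}(x)=\{F(x)Q:Q\in\mathcal U\}.$$

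We write $\mathbf 1$ for an all-ones vector or table. The function $\rho$ is monotone and satisfies $\rho(v+b\mathbf 1)=\rho(v)+b$, so it is 1-Lipschitz in the maximum norm.

**Definition 1** (Ehrgott et al., 2014). *A design $x$ is robust efficient if no $y\ne x$ satisfies $\boldsymbol f_{\mathcal U}(y)\subseteq\boldsymbol f_{\mathcal U}(x)+(\mathbb R_+^K\setminus\{0\})$.*

By convex separation, $\boldsymbol f_{\mathcal U}(y)\subseteq\boldsymbol f_{\mathcal U}(x)+b\mathbf 1+\mathbb R^K_+$ holds exactly when $V(y,s)\ge V(x,s)+b$ for all $s\in\Lambda$. The largest such margin $b$ defines our regret.

**Definition 2.** *The efficiency gap and the efficiency regret are*

$$\Delta_F(x)=\max_{y\in\mathcal X}\min_{s\in\Lambda}\,[V(y,s)-V(x,s)],\qquad R_T=\sum_{t=1}^T\Delta_F(x_t).$$

The gap is nonnegative and vanishes at robust efficient designs.

**Comparison with scalarized regret:** DRMOBO draws $s_t\in\Lambda$ and charges $r_t=\max_yV(y,s_t)-V(x_t,s_t)$. Since $\Delta_F(x_t)\le r_t$, its Theorem 1 gives $R_T=\tilde{\mathcal O}(\sqrt T)$ with high probability under Assumption 1.

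## 3 Robust Multi-Objective Bayesian Optimization with Averaged Weights

We attach a *degree* $q$ to each of the four families.

**Example 1** (CVaR). *Here $\mathcal U=\{Q:Q\le P/a\}$ with $a\in(0,1]$. The conjugate is piecewise linear, so $q=1$. The case $a=1$ is non-robust optimization.*

**Example 2** (TV). *Here $\mathcal U=\{Q:\|Q-P\|_1\le\varepsilon\}$, and again $q=1$.*

**Example 3** (Cressie–Read). *For $k>1$, let $k_*=k/(k-1)$ and $\kappa=(1+k(k-1)\varepsilon)^{1/k}$. Then $\mathcal U=\{Q:\|dQ/dP\|_{L^k(P)}\le\kappa\}$, and by Duchi & Namkoong (2021, Lemma 1),*

$$\rho(v)=\sup_{\eta\in\mathbb R}\Big\{\eta-\kappa\Big(\sum_cp_c(\eta-v_c)_+^{k_*}\Big)^{1/k_*}\Big\}.\tag{1}$$

*Up to a constant, $\varphi^*(u)=((k-1)u+1)_+^{k_*}/k$. We set $q=k_*$ if $k_*$ is an integer and $q=\infty$ otherwise. The $\chi^2$ ball is $k=q=2$.*

**Example 4** (KL). *Here $\varphi^*(u)=e^u-1$ and $q=\infty$.*

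The threshold is $d^\star=\binom{K+q}{q}-1$ for finite $q$, and $d^\star=\infty$ for $q=\infty$.

Our method partitions $\Lambda$ into finitely many Borel cells with nonempty relative interior. It searches the grid $\mathcal X_N=\{-1,-1+2/N,\dots,1\}^d$, while efficiency is always judged against all of $\mathcal X$. With $\beta=4\log(8Kn|\mathcal X_N|/\delta)$, define the optimistic table and the acquisition function of a cell $B$ by

$$U_t(x)_{ic}=\mu^i_{t-1}(x,c)+\sigma^i_{t-1}(x,c)\sqrt{\beta-2\log\sigma^i_{t-1}(x,c)},\qquad \mathrm{acq}_t(x,B)=\int_B\rho(U_t(x)^\top s)\,ds.\tag{2}$$

Apart from the confidence width, the integrand is the acquisition function of DRMOBO.

---

**Algorithm 1** Cell-averaged robust UCB

**Input:** partition of $\Lambda$, grid size $N$, confidence level $\delta$
**for** $t=1,2,\dots$ **do**
  Draw $s_t$ uniformly from $\Lambda$ and let $B_t$ be its cell
  Choose $x_t\in\arg\max_{x\in\mathcal X_N}\mathrm{acq}_t(x,B_t)$
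  Observe $c_t$ and the $K$ noisy values, and update the posterior
**end for**

---

## 4 Theoretical Results

Let $n_0=\min_{Q\in\mathcal U}|\operatorname{supp}Q|$. Put $\alpha=\min\{1,k_*-1\}^2$ for Cressie–Read balls and $\alpha=1$ for the others, and let $m=\lfloor d/\alpha\rfloor+1$. Only the upper bound needs the next assumption.

**Assumption 2** (enough contexts). *If $2\le q<\infty$, then $n_0\ge\max\{d+K+1,\binom{K+q-1}{K}\}$. If $q=\infty$, then $n_0\ge d+1+\max\{K,2m\}$. Nothing is required if $q=1$.*

For uniform $P$, we have $n_0\ge ne^{-\varepsilon}$ for KL and $n_0\ge n\kappa^{-k_*}$ for Cressie–Read. So the assumption holds at any fixed radius once $n$ is large.

**Theorem 1.** *Take a ball from Examples 1–4. Suppose that Assumptions 1 and 2 hold and $d<d^\star$, and fix $\delta,\zeta\in(0,1)$. For every partition with sufficiently small cells, and then every sufficiently large $N$, there are constants $T_0$ and $C$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies both of the following:*

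1. *For all $t>T_0$, the query $x_t$ is robust efficient and $r_t\le\zeta$.*
2. *For all $T$, $R_T\le C$.*

**Theorem 2.** *Take a ball from Examples 1–4. Suppose that Assumption 1 holds and $d\ge\min\{d^\star,Kn\}$. There is $\nu_0>0$ such that, for all sufficiently large $T$, every algorithm satisfies*

$$\Pr\big(R_T\ge\nu_0\sqrt T\big)\ge\nu_0.$$

*This holds even if the algorithm knows $T$ and chooses the contexts.*

Both probabilities include the prior, as in DRMOBO. The case $d\ge Kn$ shows that Theorem 1 needs some condition on the number of contexts.

For illustration, take $K=2$, one hundred equally likely contexts and $\varepsilon=0.1$.

| Ball | Bounded regret | $\Omega(\sqrt T)$ regret |
|---|---|---|
| TV, CVaR | $d=1$ | $d\ge2$ |
| $\chi^2$ ($k=2$) | $d\le4$ | $d\ge5$ |
| Cressie–Read, $k=3/2$ | $d\le8$ | $d\ge9$ |
| Cressie–Read, $k=1.99$ | $d\le27$ | $d\ge200$ |
| KL | $d\le29$ | $d\ge200$ |

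In the last two rows the intermediate dimensions are not covered, and both limits grow linearly with $n$. The first three rows do not change as $n$ grows. The constants and the required grid size depend on all problem parameters, including $k$, and our proof does not estimate them. Theorem 1 also does not give sublinear scalarized regret.

The next result shows that the shared context is what allows exact efficiency when $d\ge K$.

**Proposition 1.** *Let Assumption 1 hold with $d\ge K$, and order designs by the vector of separate worst cases $(\rho(f_i(x,\cdot)))_{i\le K}$. There is an event of positive prior probability on which, for any algorithm, almost surely no query is Pareto optimal.*

*Proof Sketch.* Complete proofs are in Appendices A–C. Theorem 1 rests on the following lemma.

**Lemma 1.** *Under the assumptions of Theorem 1, fix a cell $B$. Almost surely, for all large $N$, every maximizer of $\int_BV(x,s)\,ds$ over $\mathcal X_N$ is robust efficient in $\mathcal X$.*

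The worst-case distribution changes with $s$, so the criteria $V(\cdot,s)$ can have more than $K$ independent derivatives with respect to the table. If they have more than $d$, every small move away from the averaged optimum lowers one of them to first order. Efficiency then survives rounding to a grid, and the learner only has to solve a finite bandit problem.

For Theorem 2, a polynomial conjugate makes all criteria depend locally on at most $d^\star$ moments. When $d\ge d^\star$, a Jacobian determinant $J_F$ of these moments satisfies $\Delta_F\gtrsim J_F^2$ on an open set of sample paths. Adding $T^{-1/4}J_F$ to every objective moves the zero set of $J_F$ by order $T^{-1/4}$, but is nearly invisible close to that set. We show that a truncated version of this path-dependent shift almost preserves the prior. □

## 5 Conclusion

For RBF priors with enough contexts, the optimal efficiency regret under the four standard families of $\varphi$-divergence balls is bounded when $d<d^\star$. When $d\ge d^\star$, it is $\sqrt T$ up to logarithms at small failure probabilities. It remains open to make the constants explicit, to find the exact threshold for KL at a given number of contexts, and to decide whether one algorithm can have both bounded efficiency regret and $\tilde{\mathcal O}(\sqrt T)$ scalarized regret.

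## A Bounded Regret

Throughout this appendix the assumptions of Theorem 1 hold and $B$ is a fixed cell. The columns of a table $A$ are $a_c\in\mathbb R^K$. For Borel $E\subseteq B$, put

$$W_E(A)=\int_E\rho(A^\top s)\,ds.$$

The letter $C$ denotes constants that may change from line to line.

### A.1 Smoothness

Call a set of tables *thin* if it is covered by countably many smooth images of manifolds of dimension less than $Kn-d$. The covering arguments in Lemmas 2 and 6 are variants of Bulinskaya's lemma (see Azaïs & Wschebor, 2009).

**Lemma 2.** *Almost surely, $F(\mathcal X)$ misses any given thin set.*

*Proof.* It suffices to treat a Lipschitz image $Z$ of a cube of dimension $e<Kn-d$, on the event $\|F\|_{C^1}\le L$. If $F(\mathcal X)$ meets $Z$, then $F(x)$ is within $Ch$ of $Z$ at one of the $\mathcal O(h^{-d})$ points of an $h$-net. By (G2), this has probability $\mathcal O(h^{-d}h^{Kn-e})$, which tends to zero with $h$. □

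The next lemma uses neither Assumption 2 nor $d<d^\star$.

**Lemma 3.** *For a KL or Cressie–Read ball, let $O$ be the set of $v$ with $P(\cdot\mid\arg\min v)\notin\mathcal U$. Then $O$ is open, and on $O$ the function $\rho$ has a locally $\alpha$-Hölder gradient $Q_v\in\mathcal U$. For a continuous function $\eta(v)$,*

$$Q_v(c)\propto p_ce^{-\eta(v)v_c}\ \ \text{(KL)},\qquad Q_v(c)\propto p_c(\eta(v)-v_c)_+^{k_*-1}\ \ \text{(Cressie–Read)}.\tag{3}$$

*For KL, $\eta(v)>0$. For Cressie–Read, $v$ is not constant on the support of $Q_v$.*

*Proof.* Write $S_0=\arg\min v$. Small perturbations of $v$ can only shrink $S_0$, which increases the divergence of $P(\cdot\mid S_0)$. So $O$ is open.

For KL, the divergence of the tilt proportional to $p_ce^{-\eta v_c}$ has positive derivative for $\eta>0$. It runs from $0$ to $-\log P(S_0)>\varepsilon$, so it equals $\varepsilon$ at a unique $\eta(v)$, which is smooth in $v$. For $Q\in\mathcal U$,

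$$\eta(v)\,(Q-Q_v)^\top v=\mathrm{KL}(Q\|Q_v)+\varepsilon-\mathrm{KL}(Q\|P).$$

Hence $Q_v$ is the unique minimizer, and it is the gradient of $\rho$.

For Cressie–Read, let $z_c=\eta-v_c$ and $M_j=\sum_{z_c>0}p_cz_c^j$. For $\eta>\min v$, the $\eta$-derivative of the concave objective in (1) is

$$1-\kappa M_{k_*-1}M_{k_*}^{1/k_*-1}.\tag{4}$$

Up to the second smallest distinct value of $v$, this equals $1-\kappa P(S_0)^{1/k_*}$, which is positive because $v\in O$. It tends to $1-\kappa<0$ as $\eta\to\infty$. It is locally absolutely continuous, with derivative

$$-\kappa(k_*-1)M_{k_*}^{1/k_*-2}\sum_{c<c':\,z_c,z_{c'}>0}p_cp_{c'}(z_cz_{c'})^{k_*-2}(z_c-z_{c'})^2.\tag{5}$$

So (4) has a unique zero $\eta(v)$, which lies above two distinct values of $v$. The term of that pair keeps (5) bounded away from zero near $(\eta(v),v)$. Since (4) is locally $\sqrt\alpha$-Hölder in $v$, so is $\eta(v)$. The envelope theorem gives (3), which is then locally $\alpha$-Hölder. Finally, a gradient of $\rho$ is a minimizing distribution, so $Q_v\in\mathcal U$. □

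Since $Q_v$ is continuous, its support can only grow under small perturbations. Along any continuous family in $O$, the support is therefore constant near a point where its size is largest.

**Lemma 4.** *There is an open set $\Omega$ of tables with $F(\mathcal X)\subset\Omega$ almost surely, on which every $W_E$ has the locally $\alpha$-Hölder gradient*

$$\nabla W_E(A)=\int_EG_A(s)\,ds,\qquad G_A(s)=s\,\nabla\rho(A^\top s)^\top .$$

*For KL and Cressie–Read balls, $A^\top s\in O$ whenever $A\in\Omega$ and $s\in\Lambda$.*

*Proof.* For KL and Cressie–Read, let $\Omega$ consist of the tables with no $n_0$ columns on a common affine hyperplane. Its complement is closed and is described by $K+Kn-n_0<Kn-d$ parameters, so it is thin. For $A\in\Omega$, the minimum of $A^\top s$ is attained at fewer than $n_0$ contexts, and hence $A^\top s\in O$. Apply Lemmas 2 and 3 and the compactness of $\Lambda$.

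For TV and CVaR, let $\Omega$ consist of the tables with distinct columns. Its complement has codimension $K=d^\star>d$. A worst-case distribution depends only on the ordering of $v$: TV moves mass from the largest entries to the smallest, and CVaR fills the smallest entries first. Thus $\rho$ is linear on each region of fixed ordering. For $A\in\Omega$, almost every $s$ gives no ties, and dominated convergence yields the gradient formula. If $A'$ is near $A$, the orderings can differ only when $|s^\top(a_c-a_{c'})|\le C|A-A'|$ for some $c\ne c'$. These $s$ have measure $\mathcal O(|A-A'|)$, locally uniformly in $A$. So the gradient is locally Lipschitz. □

### A.2 Counting Independent Criteria

Let $\mathcal L(A)=\operatorname{span}\{\nabla W_E(A):E\subseteq B\}$ and $Z=\{A\in\Omega:\dim\mathcal L(A)<m\}$. The set $Z$ is relatively closed in $\Omega$.

**Lemma 5.** *If $q<\infty$, then $Z$ is Lebesgue null. If $q=\infty$, then $Z$ is thin.*

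*Proof.* When $q<\infty$ we have $m=d+1\le d^\star$.

**Case $q=1$.** The vectors $\nabla W_E(A)\mathbf 1=\int_Es\,ds$ span $\mathbb R^K$, so $Z$ is empty.

In the other cases, for each $A\in\Omega$ choose a nonempty relatively open $B'\subseteq B$ on which $Q_{A^\top s}$ has constant support $S$. Then $|S|\ge n_0$.

**Case $q=\infty$.** Let $A\in Z$, and pick distinct rational points $s_1,\dots,s_m\in B'$. By continuity the tables $G_A(s_j)$ lie in $\mathcal L(A)$, so they are linearly dependent. Summing their rows shows that the distributions $Q_{A^\top s_j}$ are dependent too. By (3), all columns $a_c$ with $c\in S$ are zeros of a function

$$g(a)=\sum_{j=1}^mb_je^{-\eta_js_j^\top a}\qquad\text{or}\qquad g(a)=\sum_{j=1}^mb_j(\eta_j-s_j^\top a)^{k_*-1},$$

where $b\ne0$. In the first form $\eta_j>0$. In the second, all bases are positive at these columns. These are open conditions on $(b,\eta,A)$.

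We use the differentiation argument for ridge functions (Diaconis & Shahshahani, 1984). Say $b_1\neq0$. For $j>1$, choose $u_j$ orthogonal to $s_j$ but not to $s_1$. The operator $\prod_{j>1}\partial_{u_j}$ annihilates every term except the first. What remains vanishes nowhere, since the first term is an exponential or a non-integer power. Consequently, for each $c\in S$ there is a multi-index $\gamma_c$ with

$$\partial^{\gamma_c}g(a_c)=0,\qquad \nabla\partial^{\gamma_c}g(a_c)\ne0.$$

There are countably many choices of $S$, $(s_j)$ and $(\gamma_c)$. For each choice, the $|S|$ equations have independent differentials, because each involves its own column. They define a manifold of triples $(b,\eta,A)$ of dimension $2m+Kn-|S|<Kn-d$. The projections of these manifolds cover $Z$.

**Case $2\le q<\infty$.** Let $p=P(S)$, and define the homogeneous polynomials

$$H(\eta,s)=\sum_{c\in S}p_c(\eta-s^\top a_c)^q,\qquad \Phi=\kappa^q(\partial_\eta H/q)^q-H^{q-1}.$$

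Write $\eta(s)=\eta(A^\top s)$. Since (4) vanishes, $\Phi(\eta(s),s)=0$ on $B'$. Hölder's inequality is strict here and gives $M_{q-1}<p^{1/q}M_q^{1-1/q}$, so $\kappa^qp>1$. In particular, the coefficient of $\eta^{q(q-1)}$ in $\Phi$ is nonzero.

Let $\mathcal H$ be the space of degree-$q$ forms in $(\eta,s)$ without an $\eta^q$ term. Its dimension is $d^\star$. We claim that, for each of the finitely many $S$ with $|S|\ge n_0$ and $\kappa^qP(S)>1$, almost every $A$ has two properties:

(i) The differential of $A\mapsto H$ is onto $\mathcal H$.

(ii) $\Phi$ has no complex factor of degree between $1$ and $q-1$.

The differential in the direction $\dot A$ is

$$\dot H=-q\sum_{c\in S}p_c(s^\top\dot a_c)(\eta-s^\top a_c)^{q-1}.$$

The powers $(\eta-s^\top a)^{q-1}$, $a\in\mathbb R^K$, span all forms of degree $q-1$, a space of dimension $\binom{K+q-1}{K}\le|S|$. So (i) holds for some $A$, and hence outside a proper algebraic set.

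Having a factor of a given degree is a Zariski closed condition on forms, because multiplication is a morphism of projective varieties. Take $H=p\eta^q+s_1^q+s_2^q$ and $b=(\kappa p)^{q/(q-1)}>p$. Then

$$\Phi=-\prod_{\omega^{q-1}=1}\big((p-\omega b)\eta^q+s_1^q+s_2^q\big).$$

Each factor defines a smooth plane curve and is therefore irreducible. So (ii) fails only on a proper algebraic subset of $p\eta^q+\mathcal H$. By (i), the preimage of that subset is a proper algebraic set of tables. This proves the claim.

Now let $A$ satisfy (i) and (ii), and let $0\ne\dot H\in\mathcal H$. Every factor of $\Phi$ has $\eta$-degree equal to its total degree, while $\dot H$ has $\eta$-degree below $q$. By (ii), $\Phi$ and $\dot H$ are coprime, so the ideal they generate contains a nonzero polynomial in $s$ alone. If $\dot H(\eta(s),s)$ vanished on $B'$, then by homogeneity that polynomial would vanish on the cone over $B'$, which has interior points. This is impossible.

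By (3), $\langle G_A(s),\dot A\rangle=-\dot H(\eta(s),s)/(qM_{q-1})$ on $B'$. Hence $\dot A\perp\mathcal L(A)$ forces $\dot H=0$. Property (i) then gives $\dim\mathcal L(A)\ge d^\star\ge m$. □

### A.3 Proof of Lemma 1

Let $w=W_B\circ F$.

**Lemma 6.** *Almost surely, $w$ has a unique maximizer $\bar x$ on $\mathcal X$. Moreover, with $I=\{j:\partial_jw(\bar x)=0\}$, no nonzero $u$ supported on $I$ satisfies $\partial_u(W_E\circ F)(\bar x)=0$ for all $E\subseteq B$.*

*Proof.* **Uniqueness.** In (G1), condition on everything except the components $z\in\mathbb R^{d+1}$ of $(\Xi_\gamma)_{|\gamma|\le1}$ along $\mathbf 1$. Then $z$ has a density, and $w(x)=w_0(x)+\operatorname{vol}(B)\,z^\top e(x)$, where $e=(e_\gamma)_{|\gamma|\le1}$ is injective. The maximum of $w$ is convex in $z$, and each maximizer $x$ gives the subgradient $\operatorname{vol}(B)e(x)$. A convex function is differentiable almost everywhere, so the maximizer is almost surely unique.

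For the rest, it suffices to work on an event $\{\|F\|_{C^2}\le L,\ F(\mathcal X)\subseteq\Omega'\}$ with $\Omega'\subset\Omega$ compact. Countably many such events cover almost all paths.

**The table $F(\bar x)$ avoids $Z$.** For $q=\infty$, this follows from Lemmas 2 and 5. For $q<\infty$, the gradient of $w$ is Lipschitz. Suppose that $\bar x$ lies in the relative interior of a given face of dimension $e\ge0$ and that $F(\bar x)\in Z$. Then at one of the $\mathcal O(h^{-e})$ points $x$ of an $h$-net of that face, $F(x)$ is within $Ch$ of $Z\cap\Omega'$ and all $e$ tangential derivatives of $w$ are at most $Ch$ in absolute value.

Given $F(x)$, these derivatives are independent Gaussians. Their variances are bounded below, because $\langle\nabla W_B,\mathbf 1\rangle=\operatorname{vol}(B)$. The total probability is therefore at most a constant times the volume of the $Ch$-neighborhood of $Z\cap\Omega'$. That set is compact and null, so the volume tends to zero.

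**Full rank.** Cover $\Omega\setminus Z$ by countably many balls with the following property: on the closed ball of twice the radius, some fixed gradients $\nabla W_{E_1},\dots,\nabla W_{E_m}$ with $E_1=B$ are independent. Fix one ball and a nonempty set $I$, and let

$$Y(x)=\big(\partial_j(W_{E_i}\circ F)(x)\big)_{j\in I,\ i\le m}.$$

On our event, $Y$ is bounded and $\alpha$-Hölder. Given that $F(x)$ takes any value in the doubled ball, $Y(x)$ has a uniformly bounded density by (G2).

If the conclusion fails with this $I$ and with $F(\bar x)$ in this ball, then $Y(\bar x)$ has zero first column and dependent rows. One row is then a combination of the others with coefficients in $[-1,1]$. Such matrices are described by $(|I|-1)(m-1)+(|I|-1)=|I|m-m$ parameters. An $h$-net of $\mathcal X$ bounds the probability of failure by $\mathcal O(h^{-d}h^{\alpha m})$. This tends to zero because $\alpha m>d$. □

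*Proof of Lemma 1.* Let $x^N$ maximize $w$ on $\mathcal X_N$. By uniqueness, $x^N\to\bar x$. For $j\notin I$, optimality gives $\bar x_j=\operatorname{sign}\partial_jw(\bar x)$. Near $\bar x$, moving coordinate $j$ to $\bar x_j$ strictly increases $w$ and stays on the grid. Hence $x_j^N=\bar x_j$ for all $j\notin I$ and all large $N$.

Suppose that, along a subsequence, $x^N$ is dominated by some $y^N\ne x^N$. Then $W_E(F(y^N))\ge W_E(F(x^N))$ for all $E\subseteq B$. Taking $E=B$ shows that $y^N\to\bar x$. Let $u$ be a limit point of $(y^N-x^N)/|y^N-x^N|$. Continuous differentiability gives

$$\partial_u(W_E\circ F)(\bar x)\ge0\quad\text{for all }E\subseteq B.\tag{6}$$

For $j\notin I$ we have $u_j\partial_jw(\bar x)\le0$, since $x^N_j=\bar x_j$ and $y^N\in\mathcal X$. So (6) with $E=B$ forces $u$ to be supported on $I$, and $\partial_uw(\bar x)=0$. The left sides of (6) for $E$ and for $B\setminus E$ then sum to zero, so both vanish. This contradicts Lemma 6. □

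### A.4 Proof of Theorem 1

Confidence widths that do not grow with $t$ give constant regret on finite sets (Abbasi-Yadkori et al., 2011). We obtain ours from the prior–posterior ratio martingale (Waudby-Smith & Ramdas, 2020).

Fix an entry $\vartheta=f_i(x,c)$ with $x\in\mathcal X_N$. The ratio of its prior density to its posterior density at the true value is

$$\sigma_t\exp\Big(\frac{(\vartheta-\mu_t)^2}{2\sigma_t^2}-\frac{\vartheta^2}2\Big).$$

By Bayes' rule this equals $p(\text{history})/p(\text{history}\mid\vartheta)$, so given $\vartheta$ it is a nonnegative martingale starting at one. Let $\delta'=\delta/(8Kn|\mathcal X_N|)$. By Ville's inequality the ratio stays below $1/\delta'$ with probability at least $1-\delta'$. Also $\vartheta^2\le2\log(1/\delta')$ with probability at least $1-\delta'$. By a union bound, with probability at least $1-\delta/4$,

$$|\vartheta-\mu_t|\le\sigma_t\sqrt{\beta-2\log\sigma_t}\quad\text{for all entries and all }t.\tag{7}$$

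Assume (7), and suppose that a pair $(x,B)$ is selected infinitely often. Each $c_t$ is drawn independently of the selection, so almost surely every context occurs infinitely often with $x$. Then $\sigma^i_t(x,c)\to0$ and $U_t(x)\to F(x)$. Since $U_t\ge F$ on the grid and $\rho$ is monotone, $x$ maximizes $W_B\circ F$ on $\mathcal X_N$. There are finitely many pairs, so eventually only such maximizers are selected. Choose $T_0$ so that this is the case after round $T_0$, except with further probability $\delta/4$.

By Lemma 1, for all large $N$ the grid maximizers of all cells are robust efficient with probability at least $1-\delta/4$. Finally, let $L$ bound all entries of $F$ and of its first derivatives with probability at least $1-\delta/4$. This $L$ does not depend on the partition or on $N$.

On the intersection of these events, $R_T\le2LT_0$ for all $T$. For $t>T_0$, rounding the optimum for $s_t$ to the grid and comparing cell averages gives

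$$r_t\le2L\operatorname{diam}_{\ell_1}(B_t)+Ld/N.$$

This is at most $\zeta$ for small cells and large $N$. □

## B Lower Bound

Throughout this appendix the assumptions of Theorem 2 hold. Constants do not depend on $T$ or on the algorithm.

### B.1 An Open Set of Hard Sample Paths

Call a function of a table *invariant* if adding a multiple of $\mathbf 1$ does not change it.

**Lemma 7.** *There are a table $A_0$, a linear function $\theta_0$ with $\theta_0(\mathbf 1)=1$, and invariant polynomials $\theta=(\theta_1,\dots,\theta_r)$ with $r\le d-1$ and independent differentials at $A_0$, such that*

$$\rho(A'^\top s)-\rho(A^\top s)\ge\theta_0(A')-\theta_0(A)-C|\theta(A')-\theta(A)|\tag{8}$$

*for all $s\in\Lambda$ and all $A,A'$ within some fixed distance of the line $A_0+\mathbb R\mathbf 1$.*

*Proof.* If $d\ge Kn$, take $\theta_0=A_{11}$ and let $\theta$ list the other entries minus $A_{11}$.

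Otherwise $q<\infty$ and $d\ge d^\star$. We claim that near some $v_0$, and hence near all its constant shifts,

$$\rho(v)=\mathbb E_\pi v+\psi(\text{central moments of }v\text{ under }\pi\text{ of orders }2,\dots,q),\tag{9}$$

where $\pi$ is a fixed distribution and $\psi$ is smooth.

Start from a vector with distinct entries. For TV and CVaR, $\rho$ is linear near it, so we can take $\psi=0$. The same is true for Cressie–Read if the point mass on the smallest entry lies in $\mathcal U$. If it does not, the vector lies in $O$, and we choose $v_0\in O$ near which $Q_v$ has constant support $S$. Take $\pi=P(\cdot\mid S)$. The sums $M_{q-1}$ and $M_q$ over $S$ are polynomials in $\eta-\mathbb E_\pi v$ and the central moments. By (5), the implicit function theorem applies to the zero of (4). Substituting the solution into (1) gives (9).

Let all rows of $A_0$ equal $v_0^\top$, and let $\theta_0$ be the $\pi$-mean of the first row. Consider the $K-1$ differences between the other row means and $\theta_0$, together with the $d^\star-K$ mixed central moments of the rows of orders $2,\dots,q$. The central moments of $A^\top s$ are linear combinations of the latter with bounded coefficients. So these $d^\star-1$ invariant polynomials satisfy (8).

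Move $A_0$ to a nearby point where their differential has maximal rank $r$, and keep $r$ of them with independent differentials. By the constant rank theorem, the others are locally smooth functions of these. Thus (8) persists on a smaller neighborhood, and by invariance along the whole line. □

Define a vector field $u_F$ and a function $J_F$ by requiring, for every smooth $h$,

$$u_F\cdot\nabla h=\det\frac{\partial(\theta_1\circ F,\dots,\theta_r\circ F,\,h)}{\partial(x_1,\dots,x_r,\,x_d)},\qquad J_F=u_F\cdot\nabla(\theta_0\circ F).$$

Both are fixed polynomials in $F$ and its first derivatives. A determinant with a repeated row vanishes and $\theta$ is invariant, so

$$u_F\cdot\nabla(\theta_i\circ F)=0\quad(1\le i\le r),\qquad J_{F+h\mathbf 1}=J_F+u_F\cdot\nabla h.\tag{10}$$

**Lemma 8.** *There are a smooth $F_0$ and constants $\varrho,\nu>0$ such that, whenever $\|F-F_0\|_{C^2}\le2\varrho$,*

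$$\Delta_F(x)\ge\nu J_F(x)^2\quad\text{and}\quad|u_F\cdot\nabla J_F|(x)\ge\nu\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Choose tables $A_1,\dots,A_r$ dual to the differentials of $\theta_1,\dots,\theta_r$ at $A_0$. For a small $\lambda>0$, set

$$F_0(x)=A_0+\lambda\sum_{j\le r}x_jA_j-\tfrac12|x|^2\mathbf 1 .$$

Then $\theta\circ F_0$ depends only on $x_1,\dots,x_r$, and its Jacobian determinant is $\chi(x)=\lambda^r(1+\mathcal O(\lambda))>0$. Hence $u_{F_0}\cdot\nabla=\chi\,\partial_d$, $J_{F_0}=-x_d\chi$, and $u_{F_0}\cdot\nabla J_{F_0}=-\chi^2$. The second inequality follows by continuity in $C^2$.

Take $\lambda$ and $\varrho$ small enough that (8) applies to all tables $F(x)$, and that $F(0)\ge F(x)+\frac1{16}\mathbf 1$ whenever $|x|\ge\frac12$. For such $x$ we have $\Delta_F(x)\ge\frac1{16}$, which suffices because $J_F$ is bounded.

For $|x|<\frac12$, let $y=x+bJ_F(x)u_F(x)$ with a small constant $b>0$, so that $y\in\mathcal X$. By Taylor's theorem, (8) and (10),

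$$V(y,s)-V(x,s)\ge(b-Cb^2)J_F(x)^2\quad\text{for all }s\in\Lambda.$$

Taking $b\le1/(2C)$ proves the first inequality. □

### B.2 A Shift That Almost Preserves the Prior

Let

$$\mathcal A=\big\{F:\|F-F_0\|_{C^2}<\varrho,\ \ |\Xi_\gamma|<L2^{|\gamma|}\text{ for all }\gamma\big\}.$$

By (G3) and Gaussian tail bounds, $\Pr(\mathcal A)>0$ for a large fixed $L$. Put $\tau=T^{-1/4}$. The next lemma is a finite-dimensional instance of a nonlinear Gaussian change of variables (Ramer, 1974).

**Lemma 9.** *For large $T$ there is a measurable map $F\mapsto h_F$ on $\mathcal A$ with $\|h_F\|_{C^2}\le C$ and $\|h_F-J_F\|_{C^2}\le\tau$. Moreover, $\Psi F=F+\tau h_F\mathbf 1$ satisfies*

$$\mathbb E[1_{\mathcal A}\,g(\Psi F)]\le2\,\mathbb E[g(F)]\quad\text{for every measurable }g\ge0.$$

*Proof.* By (G1) and Cauchy–Schwarz, each $F\in\mathcal A$ extends to an entire function with $|F(z)|\le Ce^{C|z|^2}$ on $\mathbb C^d$. Its derivatives obey a bound of the same form. Since $J_F$ is a polynomial in these, so does $e^{\sum_jz_j^2/2l^2}J_F(z)$.

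Cauchy's estimate on the polydisc of radius $\sqrt{|\gamma|}$ bounds the $\gamma$-th Taylor coefficient of this function by $C^{1+|\gamma|}|\gamma|^{-|\gamma|/2}$. As $\gamma!\le|\gamma|^{|\gamma|}$, we obtain

$$J_F=\sum_\gamma j_\gamma(F)e_\gamma,\qquad|j_\gamma(F)|\le C^{1+|\gamma|}.$$

The same argument applied to $J_F-J_{F'}$ gives, for $F,F'\in\mathcal A$,

$$|j_\gamma(F)-j_\gamma(F')|\le C^{1+|\gamma|}\sup_{\gamma'}|\Xi_{\gamma'}-\Xi'_{\gamma'}|.$$

Let $D=\lceil\log T/\log\log T\rceil$ and $h_F=\sum_{|\gamma|\le D}j_\gamma(F)e_\gamma$. We have $\|e_\gamma\|_{C^2(\mathcal X)}\le C^{1+|\gamma|}|\gamma|^{-|\gamma|/2}$. Therefore $\|h_F\|_{C^2}\le C$ and

$$\|h_F-J_F\|_{C^2}\le C^DD^{-D/2}=T^{-1/2+o(1)}\le\tau.$$

Condition on $(\Xi_\gamma)_{|\gamma|>D}$, which $\Psi$ leaves unchanged. The remaining coefficients form a Gaussian vector $\xi$ of dimension $T^{o(1)}$, whose inverse covariance has bounded norm. The slice of $\mathcal A$ is open, and $|\xi|\le T^{o(1)}$ on it.

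On this slice, $\Psi-\mathrm{id}$ is polynomial in $\xi$. Since $C^D=T^{o(1)}$, both its size and its Lipschitz constant are at most $T^{-1/4+o(1)}$. So $\Psi$ is injective, its Jacobian determinant is $1+o(1)$, and the Gaussian densities at $\xi$ and $\Psi\xi$ have ratio $1+o(1)$. These estimates are uniform in $\xi$ and in the conditioning. Changing variables and integrating over the conditioned coefficients completes the proof. □

### B.3 Proof of Theorem 2

Fix $F\in\mathcal A$ and let $F'=\Psi F$. For large $T$, Lemma 8 applies to both paths. By (10) and Lemma 9,

$$|J_{F'}-J_F|=\tau|u_F\cdot\nabla h_F|\ge\nu\tau/2\quad\text{on }\mathcal X.$$

Hence there is a constant $\nu_1>0$ such that, for all $x\in\mathcal X$,

$$\Delta_F(x)+\Delta_{F'}(x)\ge2\nu_1\tau^2,\qquad h_F(x)^2\le C\big(\Delta_F(x)+\tau^2\big).\tag{11}$$

Write $R_T(F)$ for the regret of the queries measured against $F$, and let $\mathcal E=\{R_T(F)<\nu_1\sqrt T\}$. By (11), $R_T(F')\ge\nu_1\sqrt T$ on $\mathcal E$.

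Stop the algorithm as soon as it proposes a query that would raise its regret against $F$ to $\nu_1\sqrt T$ or more, before that query is evaluated. The stopped history determines $\mathcal E$. Whatever contexts are used, the chain rule and (11) bound the KL divergence between its laws under $F$ and $F'$ by

$$\frac{K\tau^2}{2\sigma_f^2}\,\mathbb E_F\sum_{t\text{ evaluated}}h_F(x_t)^2\le C\tau^2\big(\nu_1\sqrt T+T\tau^2\big)\le C_1.$$

The Bretagnolle–Huber inequality (Tsybakov, 2009) states that $\mathbb P(\mathcal E^c)+\mathbb P'(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for any two laws and any event. With $g(F)=\Pr(R_T\ge\nu_1\sqrt T\mid F)$, it yields

$$g(F)+g(\Psi F)\ge\tfrac12e^{-C_1}\quad\text{for all }F\in\mathcal A.$$

Integrating over $\mathcal A$ and applying Lemma 9 gives

$$\Pr\big(R_T\ge\nu_1\sqrt T\big)=\mathbb E[g(F)]\ge\tfrac16e^{-C_1}\Pr(\mathcal A).$$

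Let $\nu_0$ be the smaller of $\nu_1$ and the right side. □

## C Separate Worst Cases

*Proof of Proposition 1.* Fix an interior point $x$. The Lipschitz function $\rho$ is almost surely differentiable at each row of $F(x)$, and its gradient there is a probability vector. Given $F(x)$, the gradients in $x$ of the $K$ functions $\rho(f_i(x,\cdot))$ are independent nondegenerate Gaussian vectors in $\mathbb R^d$, by (G2). Since $K\le d$, they are almost surely linearly independent. Some direction then increases all $K$ functions, so $x$ is almost surely not Pareto optimal.

After finitely many noisy observations, the posterior is absolutely continuous with respect to the prior. Thus, almost surely, no interior query is Pareto optimal.

By (G3), with positive probability all entries of $F(x)+\frac12|x|^2\mathbf 1$ lie in $(-\frac14,\frac14)$ throughout $\mathcal X$. On this event the origin dominates every boundary point, so no query is Pareto optimal. □
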